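# Learning Graph Neural Networks at the Minimax Rate with Graded Approximate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax error for recovering a one-hidden-layer graph neural network (GNN) with Gaussian node features is determined as an explicit function of the training graphs. Both node labels and pooled graph labels are treated. Let the network have $k$ well-conditioned hidden units, feature dimension $d$ and noise level $\nu$. For ReLU, Leaky ReLU, Softplus and Swish, the optimal squared error has order $\nu^2d/S_1$ if $k=1$, $\nu^2d/S_2$ if $k=2$, and $\nu^2(kd/S_2+k^2/S_4)$ if $k\ge3$. Here $S_\ell$ is a weighted count of homomorphic copies of $K_{2,\ell}$. For Sigmoid and Tanh with $k\ge2$, the order is $\nu^2kd/S_3$. The lower bound holds for all graphs. Once an explicit effective sample size is large enough, the bound is attained by a polynomial-time algorithm that converges linearly from zero and has no error floor in the absence of noise. For graph labels and the first four activations, the required effective sample size is linear in $d$.

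## 1 Introduction

GNNs are a standard tool for learning from molecules, social networks and other relational data. A basic test of our understanding of them is parameter recovery: labels are produced by a teacher GNN, and the learner must find its weights. The problem is non-convex, and nodes with common neighbors have dependent inputs.

Li, Zou and Zhong (2021) studied this problem for node-level and graph-level labels. Their main theorem asserts linear convergence of approximate gradient descent, up to an error of order $\sqrt{\log n/n}$ times factors depending on the dimension and the graphs. This error persists without noise, and no lower bound accompanies it. With several hidden units, their statement also needs further hypotheses. It allows the identity activation, for which the labels determine only the product of the two layers. They leave the effect of graph structure as an open question.

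In this paper, we determine that effect up to constant factors and recover every hidden unit.

### 1.1 Main Contributions

Our first contribution is an algorithm with a separate approximate gradient for each Hermite degree. On large graphs, the components that identify individual units can be arbitrarily weaker than the linear and quadratic components. The algorithm fits the stronger components with free parameters and removes them. It needs no initial guess, and its optimization error bound halves at each iteration on the same data.

Our second contribution is an analysis whose constants do not depend on graph sizes or degrees for the six activations above. The resulting statistical error is proportional to the noise and has no logarithmic factor.

Our third contribution is a matching lower bound for each fixed collection of graphs. It shows that the relevant graph statistics change with the width.

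**Theorem 1 (Main Theorem (Informal)).** *Given enough effective samples, a well-conditioned one-hidden-layer GNN can be learned in polynomial time, with linear convergence, to an error that is optimal in the noise, dimension, width and training graphs.*

Theorems 2 and 3 give the precise statements.

### 1.2 Related Work

The closest results are those of Li, Zou and Zhong (2021) and Zhang et al. (2020). The latter treat node-level regression with ReLU, noiseless labels and known, equal output weights. They reach accuracy $\varepsilon$ from order $\Delta^2\mathrm{poly}(k)\,d\log n\log(1/\varepsilon)$ labels on an $n$-node graph of maximum degree $\Delta$. Awasthi, Das and Gollapudi (2021) bound the number of gradient steps for linear and one-round ReLU GNNs. Chen et al. (2026) bound the prediction risk of least squares in node regression. Kiani et al. (2024) prove correlational query lower bounds for GNNs without conditioning assumptions. We know of no earlier graph-by-graph minimax rate for parameter recovery in these models.

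Several of our tools are borrowed. Approximate gradients appear in Kakade et al. (2011) and Cao and Gu (2019), and low-rank projected iterations in Jain, Meka and Dhillon (2010). Estimating a subspace and then a tensor inside it follows Zhong et al. (2017). We use Jennrich's decomposition (Harshman 1970), a tensor power step (Anandkumar et al. 2014), and Prony's classical method. Clipping is in the spirit of Catoni (2012). Rounding iterates in order to reuse data is a description-length argument, as in Dwork et al. (2015). Our moment inequality adapts an argument of Nourdin and Nualart (2020).

### 1.3 Notations

For a tensor $M$, $\|M\|_F$ is the Frobenius norm and $\|M\|=\sup|M(u_1,\dots,u_\ell)|$ over unit vectors. A *frame* $U$ is a matrix with orthonormal columns, and $M[U](u_1,\dots,u_\ell)=M(Uu_1,\dots,Uu_\ell)$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

Let $Z\sim N(0,1)$, and let $h_\ell$ be the orthonormal Hermite polynomials. The symmetric tensor $\mathbf h_\ell(z)$ satisfies $\langle\mathbf h_\ell(z),w^{\otimes\ell}\rangle=h_\ell(\langle w,z\rangle)$ for unit $w$.

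The parameters $\Gamma,\kappa,m$ are defined in Section 2.3. Constants $c,C>0$ depend only on $\Gamma$. We write $C_\kappa$ for $C\kappa^{O(1)}$ and $K$ for $C(m\kappa)^{O(1)}$, with absolute exponents. Unnumbered constants may change between occurrences.

## 2 The Graph Neural Network

Nodes have independent features $H_i\sim N(0,I_d)$. Let $\mathcal N_i$ consist of node $i$ and its neighbors, and put
$$d_i=|\mathcal N_i|,\qquad s_i=d_i^{-1/2},\qquad z_i=s_i\sum_{i'\in\mathcal N_i}H_{i'},\qquad R_{ii'}=s_is_{i'}|\mathcal N_i\cap\mathcal N_{i'}|.$$
The neighborhood average at $i$, which is row $i$ of $D^{-1}AH$, equals $s_iz_i$. Each $z_i$ is standard Gaussian, and $\mathbb Ez_iz_{i'}^\top=R_{ii'}I_d$ with $0\le R_{ii'}\le1$.

A network is a pair $\theta=(W,v)$ with $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$ and $v\in\mathbb R^k$. The teacher $\theta_*$ generates
$$y_j=\sum_ia_{ji}\sum_{\alpha=1}^kv^*_\alpha\,\sigma(s_i\langle w^*_\alpha,z_i\rangle)+\epsilon_j,\qquad j=1,\dots,n.$$
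The noises are centered, independent of one another and of the features, and have $\psi_2$ norm at most $\nu$.

### 2.1 Node-level GNN (NGNN) with One Graph

Here $j$ ranges over the labeled nodes of one graph, and $a_{ji}=\mathbf 1\{i=j\}$.

### 2.2 Graph-level GGNN with Multiple Graphs

Here there are $n$ disjoint graphs, and $a_j$ is a known, fixed, nonzero, nonnegative vector supported on graph $j$. This includes averaging, selecting one node, and fixed attention weights.

### 2.3 Assumptions

**Assumption 1.** We have $d\ge\max(k,3)$ and $\theta_*\in\Theta_\kappa$ for some $\kappa\ge2$. Membership means that $W$ has unit columns and least singular value at least $1/\kappa$, and that $1/\kappa\le|v_\alpha|\le\kappa$. If $k=1$, we also require $v>0$.

The last requirement corresponds to the sign condition on the initialization in Li, Zou and Zhong (2021). Define
$$c_\ell(s)=\mathbb E\,\sigma(sZ)h_\ell(Z),\qquad \sigma_{s,\ell}(t)=\sigma(st)-\sum_{r<\ell}c_r(s)h_r(t).$$

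**Assumption 2.** The activation is Lipschitz, and one of the following cases holds.

| Case | Condition | Degrees $\mathcal L$ | $m$ |
|---|---|---|---|
| I | $k=1$ | $\{0,1\}$ | $1$ |
| II | $k\ge2$ and $\sigma(t)-\sigma(-t)$ is linear | $\{0,1,2,4\}$ | $k$ |
| III | $k\ge2$ and $\sigma(t)+\sigma(-t)$ is constant | $\{0,1,3\}$ | $d$ |

For each positive $\ell\in\mathcal L$, the numbers $c_\ell(s_i)$ are nonzero and have a common sign, and almost everywhere
$$|\sigma'_{s_i,\ell}(t)|\le\Gamma\,|c_\ell(s_i)|(1+|t|)^{\ell-1}.\tag{1}$$

**Lemma 1.** *Case I covers every nonconstant, nondecreasing, 1-Lipschitz activation, with $\Gamma=1/\min_i\mathbb E\sigma'(s_iZ)$. Cases I and II cover ReLU, Leaky ReLU, Softplus and Swish. Cases I and III cover Sigmoid and Tanh. For these six activations, $\Gamma$ depends only on the activation.*

Put $L=\max\mathcal L$. For $k\ge2$, a *flip* replaces a unit $(w_\alpha,v_\alpha)$ by $(-w_\alpha,(-1)^Lv_\alpha)$. Let $\mathrm{dist}_\pm$ be the Euclidean distance between networks, minimized over permutations and flips of units.

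Our loss $\mathrm{dist}$ minimizes over permutations only, except in Case III, where $\mathrm{dist}=\mathrm{dist}_\pm$. In that case a flip changes the network only by a constant, which is zero for Tanh.

## 3 Algorithm and Main Results

### 3.1 Algorithm Design

For every $\ell\ge0$, with $0^0=1$, define
$$G_{j\ell}=\sum_ia_{ji}c_\ell(s_i)\mathbf h_\ell(z_i),\qquad q_{j\ell}=\sum_{i,i'}a_{ji}a_{ji'}c_\ell(s_i)c_\ell(s_{i'})R_{ii'}^\ell,\qquad S_\ell=\sum_jq_{j\ell}.$$
Standard normals with correlation $\rho$ satisfy $\mathbb Eh_\ell(Z)h_{\ell'}(Z')=\mathbf 1\{\ell=\ell'\}\rho^\ell$. By linearity, for symmetric tensors $Q,Q'$,
$$\mathbb E\langle G_{j\ell},Q\rangle\langle G_{j\ell'},Q'\rangle=\mathbf 1\{\ell=\ell'\}\,q_{j\ell}\langle Q,Q'\rangle.\tag{2}$$
If $S_0=0$, delete $0$ from $\mathcal L$. The *share* of label $j$ is $\pi_j=\max_{\ell\in\mathcal L}q_{j\ell}/S_\ell$, so $\sum_j\pi_j\le4$.

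**States.** Let
$$M_\ell(\theta)=\sum_\alpha v_\alpha w_\alpha^{\otimes\ell},\qquad M_\ell^*=M_\ell(\theta_*),\qquad F_j(\theta)=\sum_{i,\alpha}a_{ji}v_\alpha\sigma_{s_i,L}(\langle w_\alpha,z_i\rangle).$$
Both $F_j$ and $M_L$ are invariant under flips. A *state* $\xi$ consists of free symmetric tensors $M_\ell$, $\ell\in\mathcal L\setminus\{L\}$, and a network $\theta$ with unit columns. We set $M_L=M_L(\theta)$. The residuals are
$$r_j=y_j-\sum_{\ell\in\mathcal L\setminus\{L\}}\langle G_{j\ell},M_\ell\rangle-F_j(\theta).$$
The initial state $\xi_0$ has zero tensors and a fixed network $\theta_0$ with $v=0$.

**Gradients.** Write $[X]_\tau=X\min(1,\tau/\|X\|_F)$. Given a batch of labels $B$, a scale $b$, a parameter $x_\ell$ and a frame $U$, set
$$\tilde M_\ell=M_\ell[U]+\frac{\sum_{j\in B}g_{j\ell}}{\sum_{j\in B}q_{j\ell}},\qquad
g_{j\ell}=\begin{cases}r_jG_{j\ell}[U],&\text{NGNN},\\ [r_j]_{b/\sqrt{\pi_jx_\ell}}\,G_{j\ell},&\text{GGNN},\ \ell\le2,\\ [r_jG_{j\ell}[U]]_{b\sqrt{S_\ell/x_\ell}},&\text{GGNN},\ \ell\ge3.\end{cases}\tag{3}$$
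The frame is $I_d$ unless $\ell=4$. It has $m_\ell$ columns, where $m_\ell=d$ for $\ell\le2$ and $m_\ell=m$ for $\ell\ge3$.

**Rounding.** For an array with $p$ entries, $\mathrm{rd}_\eta$ rounds each entry to the nearest multiple of $\eta/\sqrt p$. This moves the array by at most $\eta$ in Frobenius norm.

**One step.** Put $\eta_\ell=C_0b\sqrt{x_\ell/S_\ell}$ and $\bar\eta=\max_{\ell\in\mathcal L,\ell\ge1}\eta_\ell$. Using the residuals of the old state throughout, form the new state $\xi^+$ as follows.

1. Compute $\tilde M_\ell$ for $\ell\in\mathcal L$ with $\ell\le2$. For the free tensors of degree at most one, set $M_\ell^+=\mathrm{rd}_{\eta_\ell}(\tilde M_\ell)$.
2. In Case II, set $M_2^+=0$ if $\eta_2>1/K_0$. Otherwise let $U_0$ hold the top $k$ singular vectors of $\tilde M_2$. Put $V=\mathrm{rd}_{1/4}(U_0)$ and $Y=\mathrm{rd}_{\eta_2}(U_0U_0^\top V)$. Obtain $U$ from $Y$ by Gram–Schmidt, and set $M_2^+=U\,\mathrm{rd}_{\eta_2}(\tilde M_2[U])\,U^\top$. In the other cases, $U=I_d$.
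3. If $\bar\eta>1/K_0$, set $\theta^+=\theta_0$. Otherwise compute $\tilde M_L$ in the frame $U$, and decompose it into $(W,v)$ by Lemma 3 with failure probability $\delta/(4T)$. Let $\theta^+$ be $\mathrm{rd}_{\bar\eta}(UW,v)$ with its columns normalized.

**Algorithm 1 (Graded Approximate Gradient Descent).** The inputs are the data, $k,\kappa,\nu$, a number of iterations $T\ge1$, and $\delta\in(0,1/2]$. Put
$$\bar d=d+\log(T/\delta),\qquad x=K_2\bar d,\qquad\iota=\log(16/\delta),\qquad b_t=2\nu+2^{-t}\max_{\ell\in\mathcal L}\sqrt{S_\ell}.$$

1. Using only the $q_{j\ell}$, split the labels into batches $B_1,B_2,B_3$, each carrying at least a quarter of $S_\ell$ for every $\ell\in\mathcal L$.
2. For $t=1,\dots,T$, obtain $\xi_t$ from $\xi_{t-1}$ by one step on $B_1$, with $b=b_t$ and all $x_\ell=x$.
3. Take a final step with $b=b_T$ and $x_\ell=m_\ell+\iota$. Use $B_2$ for $\ell\le2$ and $B_3$ for $\ell\ge3$. Call the resulting network $(W,v)$.
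4. In Case II with $k\ge3$, flip every unit with $v_\alpha(W^\dagger\tilde M_1)_\alpha<0$, where $W^\dagger$ is the pseudoinverse. In Case II with $k=2$, instead compute the network from $\tilde M_1,\tilde M_2$ by Prony's method, as specified in the proof of Theorem 2. Output the network as $\hat\theta$.

### 3.2 Convergence Analysis

The *effective sample size* is
$$N=\begin{cases}\big\|(\sqrt{\pi_j\pi_{j'}}R_{jj'})_{j,j'}\big\|^{-1},&\text{NGNN},\\ (\max_j\pi_j)^{-1},&\text{GGNN}.\end{cases}$$
In both cases $\pi_j\le1/N$. For GGNN, $N\ge n/\lambda$ if no $q_{j\ell}$ exceeds $\lambda$ times its average over $j$. For a fully labeled ReLU NGNN, $N$ is the stable rank of $D^{-1}A$. Our sample condition is
$$N\ge K_3\cdot\begin{cases}\bar d,&\text{GGNN},\\ \bar d^{\,2}/d,&\text{NGNN},\ k=1,\\ \bar d^{\,9/2},&\text{NGNN},\ k\ge2.\end{cases}\tag{4}$$
The constants $C_0,K_0,K_1,K_2,K_3$ are chosen sufficiently large, in that order. We measure a state by
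$$\mathrm{err}(\xi)=\max\Big\{\max_{\ell\in\mathcal L\setminus\{L\}}\sqrt{S_\ell}\,\|M_\ell-M_\ell^*\|_F,\ \sqrt{S_L}\,\mathrm{dist}_\pm(\theta,\theta_*)\Big\}.$$

### 3.3 Useful Lemmas

The first three lemmas apply to both models.

**Lemma 2.** *For positive $\ell\in\mathcal L$,*
$$\sum_{r\ge\ell}rS_r\le CS_\ell.\tag{5}$$
*For a deterministic state, $\zeta_j=r_j-\epsilon_j$ satisfies $\mathbb E\zeta_jG_{j\ell}=q_{j\ell}(M_\ell^*-M_\ell)$ for $\ell\in\mathcal L$. Moreover,*
$$\|\zeta_j\|_p\le C\kappa\sqrt k\,p^{L/2}\sqrt{\pi_j}\,\mathrm{err}(\xi)\tag{6}$$
*for $p=6$ in GGNN, and for all $p\ge2$ in NGNN.*

**Lemma 3.** *Let $\theta\in\Theta_{2\kappa}$ have input dimension $m_L$, and let $\tilde M$ be symmetric with $\|\tilde M-M_L(\theta)\|\le\eta\le1/K_0$. In time $\mathrm{poly}(d,\log(1/\delta'))$, one can compute a network within $C_\kappa\sqrt k\,\eta$ of $\theta$ in $\mathrm{dist}_\pm$, with probability at least $1-\delta'$.*

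Call $\tilde M_\ell$ *accurate* if $\|\tilde M_\ell-M_\ell^*[U]\|\le\eta_\ell$, where $U$ is its frame.

**Lemma 4.** *Given $\theta_*$ and $(\eta_\ell)$, there are deterministic sets $\mathcal U$ and $\mathcal X$, each of size at most $e^{Kd}$, with the following properties. If the estimates of degree at most two are accurate, any frame produced by the step lies in $\mathcal U$. If all computed estimates are accurate and the decomposition, if run, succeeds, then $\xi^+\in\mathcal X$ and*
$$\|M_\ell^+-M_\ell^*\|_F\le K\eta_\ell\quad(\ell<L),\qquad\mathrm{dist}_\pm(\theta^+,\theta_*)\le K\bar\eta.$$
*When $\bar\eta\le1/K_0$, the last bound improves to $C_\kappa\sqrt k\,\bar\eta$.*

For the next two lemmas, fix $\ell\in\mathcal L$, a batch $B$ and a positive $b\ge\nu$. Let $\mathcal P$ be a deterministic set of at most $e^x$ pairs $(\xi,U)$, each with $\mathrm{err}(\xi)\le2K_1b\sqrt x$. Evaluate (3) at a random pair in either of two situations:

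- (a) $x_\ell=x$, and the pair may depend on all the data;
- (b) $m_\ell\le x_\ell\le x$, and the pair depends only on the other batches and on independent randomness.

A *failure* is the event that the pair lies in $\mathcal P$ and $\tilde M_\ell$ is not accurate.

#### Analysis for NGNN

**Lemma 5.** *For NGNN under (4), a failure has probability at most $e^{-x_\ell}$.*

#### Analysis for GGNN

**Lemma 6.** *For GGNN under (4), a failure has probability at most $e^{-x_\ell}$.*

We can now state the main results. Define
$$\mathcal E(\iota)=\begin{cases}(d+\iota)/S_1,&\text{Case I},\\ (d+\iota)/S_2,&\text{Case II},\ k=2,\\ k(d+\iota)/S_2+k(k+\iota)/S_4,&\text{Case II},\ k\ge3,\\ k(d+\iota)/S_3,&\text{Case III}.\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 and condition (4) hold, and $b_T^2\mathcal E(\iota)\le1/K_3$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\theta$ with*
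$$\mathrm{dist}(\hat\theta,\theta_*)^2\le C_\kappa\Big(\nu^2+4^{-T}\max_{\ell\in\mathcal L}S_\ell\Big)\mathcal E(\iota).$$
*It uses a number of arithmetic operations, eigendecompositions and evaluations of $\sigma,c_\ell$ that is polynomial in the input size, $T$ and $\log(1/\delta)$.*

**Theorem 3.** *Fix any graphs and pooling weights. Suppose $d\ge\max(k,3)$, Assumption 2 holds, and $\epsilon_j\sim N(0,\nu^2)$. For every estimator there is a teacher in $\Theta_2$ for which, with probability at least $1/2$,*
$$\mathrm{dist}(\hat\theta,\theta_*)^2\ge c\min\{1,\nu^2\mathcal E(0)\}.$$

**Remark 1.** For constant $\delta$ and $4^T\ge\max_{\ell\in\mathcal L}S_\ell/\nu^2$, the two bounds agree up to $C_\kappa$. In particular, the dependence on $k$ is sharp. If the smallness hypothesis of Theorem 2 then fails, Theorem 3 rules out squared error below $c/K_3$.

**Remark 2.** Consider a ReLU GGNN with $k=1$ and weights of constant size. The matrix $\Xi_G$ of Li, Zou and Zhong (2021) equals $(2S_1/n)I_d$. Their step size is $O(d^{-2}n_{\max}^{-4})$, where $n_{\max}$ is the largest graph size. Their error floor for $W$ has order
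$$d\,n_{\max}^2\,\|\Xi_G^{-1}\|\,(n_{\max}+\nu\sqrt{n_{\max}})\sqrt{\log n/n}.$$
Theorem 2 replaces this by the optimal $\nu\sqrt{d\,\|\Xi_G^{-1}\|/n}$.

**Remark 3.** For the six named activations, the diagonal terms of $q_{jL}$ give $\max_{\ell\in\mathcal L}S_\ell/S_L\le Cn_{\max}^5$. Thus, for $\nu=0$ and constant $\delta$, accuracy $\varepsilon$ takes $T=O(\log(d\kappa n_{\max}/\varepsilon))$ iterations. In Cases I and II, GGNN therefore needs only
$$N\ge\mathrm{poly}(k,\kappa)\big(d+\log\log(n_{\max}/\varepsilon)\big).$$

**Remark 4.** We do not claim that (4) is optimal. In Case III, $K_3$ contains a power of $d$. For NGNN with $k\ge2$, (4) is superlinear in $d$. On a graph with all $d_i=\Delta$, one can instead select $n/\Delta^2$ nodes with disjoint neighborhoods and treat them as a GGNN sample. Condition (4) becomes $n\ge K_3\Delta^2\bar d$, at the cost of multiplying $\mathcal E$ by $\Delta^2$.

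## 4 Training Dynamics

The whole trajectory stays in shrinking neighborhoods of the teacher.

**Theorem 4.** *Under Assumptions 1 and 2 and condition (4), with probability at least $1-\delta/2$,*
$$\mathrm{err}(\xi_t)\le K_1b_t\sqrt x\qquad\text{for all }0\le t\le T.$$

The bound at degree $\ell$ is therefore $K_1b_t\sqrt{x/S_\ell}$. Components with large $S_\ell$ become accurate first, and removing them exposes the weaker ones.

## 5 Examples

Suppose all $d_i=\Delta$. For positive $\ell\in\mathcal L$, the proof of Lemma 1 gives $c_\ell(s_i)^2\asymp\Delta^{-1}$ for ReLU and Leaky ReLU, and $c_\ell(s_i)^2\asymp\Delta^{-\ell}$ for the four smooth activations.

### 5.1 NGNN Tasks

With all nodes labeled, $S_\ell=nc_\ell(\Delta^{-1/2})^2$ and $N=n/\Delta$. In the range of Theorem 2, the optimal squared error is $\nu^2/n$ times the following quantity.

| Activation | $k=1$ | $k=2$ | $k\ge3$ |
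|---|---|---|---|
| ReLU, Leaky ReLU | $d\Delta$ | $d\Delta$ | $kd\Delta$ |
| Softplus, Swish | $d\Delta$ | $d\Delta^2$ | $kd\Delta^2+k^2\Delta^4$ |
| Sigmoid, Tanh | $d\Delta$ | $d\Delta^3$ | $kd\Delta^3$ |

By Theorem 3, consistent recovery at fixed positive noise is impossible when $\Delta\asymp n$.

### 5.2 GGNN Tasks

Take ReLU, averaging, and $n$ copies of a graph with $n_0$ nodes. For $\ell\in\{1,2,4\}$,
$$S_\ell\asymp\frac{n}{n_0^2\Delta^{\ell+1}}\sum_{i,i'}|\mathcal N_i\cap\mathcal N_{i'}|^\ell.$$
The sum counts homomorphisms from $K_{2,\ell}$ into the graph with self-loops added.

For $k=1$, every regular graph has rate $\nu^2dn_0/n$. For $k\ge2$, a disjoint union of cliques has rate $\nu^2kdn_0/n$, whereas a graph of girth at least five has rate $\nu^2kdn_0\Delta/n$. Graph sizes and degrees therefore do not determine the rate for wider networks.

## 6 Conclusion

We obtained matching upper and lower bounds for parameter recovery in node-level and graph-level GNNs, together with a linearly convergent algorithm. The graphs enter the optimal error through powers of neighborhood overlaps. The smallest sample size at which this error can be attained efficiently remains open.

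## Broader Impact

This work is theoretical. Its guarantees assume Gaussian features and a correctly specified teacher, and should not be read as guarantees for deployed systems.

## A Proofs of the Main Results

### A.1 Useful Lemmas and Results

**Result 1 (Gaussian inequalities).** Let $f$ be a polynomial of a standard Gaussian vector. All constants below are independent of the dimension.

Hypercontractivity gives $\|f\|_p\le p^{\ell/2}\|f\|_2$ for $p\ge2$ when $f$ has degree $\ell$.

Let $\mathsf N$ multiply the degree-$r$ Hermite component by $r$, and measure derivatives in Frobenius norm. Meyer's inequalities (Nualart 2006, Theorem 1.5.1) state that
$$c\|\nabla^Lf\|_6\le\|\mathsf N^{L/2}f\|_6\le C(\|\nabla^Lf\|_6+\|f\|_6).$$
The Gaussian Poincaré inequality $\|f-\mathbb Ef\|_6\le C\|\nabla f\|_6$ also holds for vector-valued $f$ (Pisier 1986). If $f$ is orthogonal to all polynomials of degree below $L$, then $\mathbb E\nabla^rf=0$ for $r<L$. Iterating Poincaré's inequality then gives
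$$\|\mathsf N^{L/2}f\|_6\asymp\|\nabla^Lf\|_6.\tag{7}$$

**Result 2 (Chen, Dafnis and Paouris 2015, Theorem 1).** Let $z_j$ be standard Gaussian vectors that are jointly Gaussian with covariance at most $\mathrm{diag}(p_jI_d)$. For nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(z_j)\le\prod_j\|f_j(z_j)\|_{p_j}.$$

**Result 3 (Bernstein).** Suppose independent $X_j$ satisfy $\sum_j\mathbb E|X_j|^p\le p!\,V\beta^{p-2}$ for all integers $p\ge2$. Their centered sum has log-moment generating function at most $CV\lambda^2$ for $|\lambda|\le c/\beta$. Its absolute value is at most $C(\sqrt{Vt}+\beta t)$ with probability at least $1-2e^{-t}$.

**Result 4 (Perturbation and counting).**

(i) Let $J$ have rank $k$, least nonzero singular value $\gamma$, and range projector $\Pi_*$. If $\|\tilde J-J\|\le\eta$, the projector $\Pi$ onto the top $k$ left singular vectors of $\tilde J$ satisfies $\|\Pi-\Pi_*\|\le2\eta/\gamma$. Indeed, $\|(I-\Pi)J\|\le2\eta$, and the projectors have equal rank.

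(ii) Let $J=V\mathrm{diag}(\lambda)V^{-1}$ be $k\times k$, with $\|V\|$, $\|V^{-1}\|$ and the inverse eigenvalue gaps at most $K$. There is $K'=(2kK)^{O(1)}$ such that a perturbation of norm $\eta\le1/K'$ moves eigenvalues and unit eigenvectors, up to phase, by at most $K'\eta$. To see this, conjugate by $V$ and let $E$ be the conjugated perturbation. The Gershgorin discs are disjoint. A unit eigenvector $u$ with eigenvalue $\tilde\lambda$ satisfies $|u_\beta|\le\|E\|/|\tilde\lambda-\lambda_\beta|$. For real matrices, real eigenvalues stay real.

(iii) Let $\theta\in\Theta_\kappa$, and let $\Pi_*$ project onto its column span. If $\|UU^\top-\Pi_*\|\le\eta\le1/10$, then $M_L(\theta)[U]=M_L(\theta')$, where
$$w'_\alpha=U^\top w_\alpha/\|U^\top w_\alpha\|,\qquad v'_\alpha=v_\alpha\|U^\top w_\alpha\|^L.$$
Here $\theta'\in\Theta_{2\kappa}$, and $(Uw'_\alpha,v'_\alpha)$ is within $C\kappa\eta$ of $(w_\alpha,v_\alpha)$.

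(iv) The map $\mathrm{rd}_\eta$ takes at most $(C(1+\lambda))^p$ values on a ball of radius $\lambda\eta$ in $\mathbb R^p$. This follows by comparing the volume of the rounding cells with that of a ball of radius $(\lambda+1)\eta$.

**Result 5 (Batches).** The batches of Algorithm 1 exist and can be computed when $N\ge144$. Take a vertex of the nonempty polytope
$$t_{jB}\ge0,\qquad\sum_Bt_{jB}=1,\qquad\sum_jt_{jB}q_{j\ell}=S_\ell/3\quad(\ell\in\mathcal L).$$
It has at most $n+12$ nonzero coordinates, so at most 12 labels are split between batches. Assign these arbitrarily. Each batch retains a fraction at least $1/3-12/N\ge1/4$ of each $S_\ell$.

### A.2 Proofs of Lemmas and Theorems

#### Proof of Lemma 1

We have $c_1(s)=s\mathbb E\sigma'(sZ)$ and $\sigma'_{s,1}(t)=s\sigma'(st)$. This proves the first claim.

For ReLU and Leaky ReLU with slope in $[0,1)$, both $c_\ell(s)$ and $\sigma_{s,\ell}$ are proportional to $s$. Also $c_1(1)>0$, $c_2(1)>0$ and $c_4(1)<0$. The derivative $\sigma'_{1,\ell}$ is a bounded function plus a polynomial of degree below $\ell$, so (1) holds.

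The four smooth activations have bounded derivatives of orders one to four, and
$$c_\ell(s)=s^\ell\,\mathbb E\sigma^{(\ell)}(sZ)/\sqrt{\ell!}.$$
The function $g=\sigma_{s,\ell}$ satisfies $|g^{(\ell)}|\le Cs^\ell$ and $\mathbb Eg^{(r)}(Z)=0$ for $r<\ell$. Write $g^{(r)}(t)=\mathbb E[g^{(r)}(t)-g^{(r)}(Z)]$ and descend on $r$ to get $|g'(t)|\le Cs^\ell(1+|t|)^{\ell-1}$. It remains to show that $\mathbb E\sigma^{(\ell)}(sZ)$ has constant sign and is bounded away from zero on $0<s\le1$.

If a Schwartz function $\psi$ has positive Fourier transform, then for $r\in\{0,1\}$,
$$(-1)^r\mathbb E\psi^{(2r)}(sZ)=\frac1{2\pi}\int\omega^{2r}\hat\psi(\omega)e^{-s^2\omega^2/2}\,d\omega$$
is at least its positive value at $s=1$. The logistic density $\varphi$ has transform $\pi\omega/\sinh(\pi\omega)$, which is positive and decreasing in $|\omega|$.

For Sigmoid and Tanh, take $\psi=\sigma'$, which equals $\varphi$ and $4\varphi(2t)$ respectively. For Softplus, take $\psi=\sigma''=\varphi$. For Swish, take $\psi=\sigma''=2\varphi+t\varphi'$, whose transform is $\hat\varphi-\omega\hat\varphi'>0$. Finally, Softplus and Swish have $\mathbb E\sigma'(sZ)=1/2$. The parity conditions are immediate. ∎

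#### Proof of Lemma 2

By (1), $\sum_{r\ge\ell}rc_r(s_i)^2=\|\sigma'_{s_i,\ell}(Z)\|_2^2\le Cc_\ell(s_i)^2$. Cauchy–Schwarz and $0\le R_{ii'}\le1$ give
$$\sum_{r\ge\ell}rq_{jr}\le C\sum_{i,i'}a_{ji}a_{ji'}|c_\ell(s_i)c_\ell(s_{i'})|R_{ii'}^\ell=Cq_{j\ell}.$$
This proves (5). Since $F_j(\theta)=\sum_{r\ge L}\langle G_{jr},M_r(\theta)\rangle$ in $L^2$, the expectation formula follows from (2).

The free tensors contribute at most $Cp^{L/2}\sqrt{\pi_j}\,\mathrm{err}(\xi)$ to $\|\zeta_j\|_p$, by (2) and hypercontractivity. For the remaining part, align $\theta$ with $\theta_*$ by permutations and flips, and write $F_j(\theta_*)-F_j(\theta)=\sum_ig_i(z_i)$, with one term for each node. Each $g_i$ is orthogonal to polynomials of degree below $L$.

Because $\sigma_{s_i,L}$ has mean zero, (1) gives $|\sigma_{s_i,L}(t)|\le C|c_L(s_i)|(1+|t|)^L$. Use this bound for the change in $v_\alpha$, and (1) for the change in $w_\alpha$. Hölder's inequality and Gaussian moments yield
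$$\|g_i\|_p\le Cp^{L/2}\kappa\sqrt k\,a_{ji}|c_L(s_i)|\,\mathrm{dist}_\pm(\theta,\theta_*).\tag{8}$$
For NGNN there is one term, so (6) follows. For GGNN it follows from (8) and the inequality
$$\Big\|\sum_ig_i(z_i)\Big\|_6^2\le C\sum_{i,i'}R_{ii'}^L\|g_i\|_6\|g_{i'}\|_6.\tag{9}$$

To prove (9), we may assume the $g_i$ are polynomials. Indeed, polynomials are dense in Gaussian $L^6$, and projection onto degrees below $L$ is continuous there. Put $f_i=\mathsf N^{-L/2}g_i$ and $f(H)=\sum_if_i(z_i)$. Then $\mathsf N^{L/2}f=\sum_ig_i(z_i)$, and the chain rule gives
$$\|\nabla^Lf\|_F^2=\sum_{i,i'}R_{ii'}^L\langle\nabla^Lf_i(z_i),\nabla^Lf_{i'}(z_{i'})\rangle.$$
Take $L^3$ norms and apply Minkowski's and Hölder's inequalities. Applying (7) to $f$ and to each $f_i$ proves (9). ∎

#### Proof of Lemma 3

For $L=1$, return $(\tilde M/\|\tilde M\|,\|\tilde M\|)$. Now let $L\in\{3,4\}$.

*A coarse estimate.* Unfold $M_L(\theta)$ into an $m\times m^{L-1}$ matrix. The Gram matrix of the tensors $w_\alpha^{\otimes(L-1)}$ is an entrywise power of $W^\top W$. By the Schur product theorem, its least eigenvalue is at least that of $W^\top W$. The unfolding therefore has $k$-th singular value at least $(2\kappa)^{-3}$, and its error is at most $K\eta$. By Result 4(i) and (iii), restricting to the top singular space reduces the search for a $K\eta$-accurate estimate to the case $m=k$.

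Draw independent standard Gaussian vectors $g,g'$. Let $J_0$ be the contraction of $\tilde M$ with $L-2$ copies of $g$, and let $J_1$ replace one copy by $g'$. For the exact tensor,
$$J_1J_0^{-1}=W\,\mathrm{diag}\big(\langle w_\alpha,g'\rangle/\langle w_\alpha,g\rangle\big)\,W^{-1}.$$
Given $g$, each eigenvalue difference is a centered Gaussian with standard deviation at least $c/(\kappa\|g\|)$. Hence, with probability at least $0.9$, the norms of $g,g'$, all $|\langle w_\alpha,g\rangle|^{-1}$, and all inverse gaps are at most $K$. The perturbation of $J_1J_0^{-1}$ is then at most $K\eta$. By Result 4(ii), its unit eigenvectors are within $K\eta$ of the $\pm w_\alpha$.

Repeat $C\log(2/\delta')$ times. Keep the output with the smallest median distance to the other outputs, modulo signed permutations. With probability at least $1-\delta'$, more than two thirds of the runs succeed, and the retained output is then $K\eta$-accurate by the triangle inequality.

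*Refinement.* Align $\theta$ with this output. Its dual basis vectors $u_\alpha$ satisfy $\|u_\alpha\|\le C\kappa$ and $|\langle u_\alpha,w_\beta\rangle-\mathbf 1\{\alpha=\beta\}|\le K\eta$. Since $L-1\ge2$,
$$\big\|\tilde M(u_\alpha,\dots,u_\alpha,\cdot)-v_\alpha\langle u_\alpha,w_\alpha\rangle^{L-1}w_\alpha\big\|\le C_\kappa\eta+K\eta^2\le C_\kappa\eta.$$
Normalizing this contraction gives $\hat w_\alpha$ within $C_\kappa\eta$ of $\pm w_\alpha$. Align again, and let $\hat u_\alpha$ be the new dual basis. Then $|\langle\hat u_\alpha,w_\beta\rangle-\mathbf 1\{\alpha=\beta\}|\le C_\kappa\eta$. Thus $\hat v_\alpha=\tilde M(\hat u_\alpha,\dots,\hat u_\alpha)$ has error at most $C_\kappa\eta+K\eta^3\le C_\kappa\eta$. Sum the squared errors over $\alpha$. ∎

#### Proof of Lemma 4

A free tensor of degree at most one has error at most $2\eta_\ell$. By Result 4(iv), it has at most $C^d$ possible values.

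Consider Case II. If $\eta_2>1/K_0$, the error of $M_2^+=0$ is at most $k\kappa\le K\eta_2$. Otherwise, let $\Pi=U_0U_0^\top$, and let $\Pi_*$ project onto the teacher's span. The least nonzero singular value of $M_2^*$ is at least $\kappa^{-3}$, so $\|\Pi-\Pi_*\|\le2\kappa^3\eta_2$. We also have $\|Y-U_0\|\le1/2$ and $\|(I-\Pi)Y\|\le\eta_2$. Hence $\|UU^\top-\Pi\|\le2\eta_2$, and
$$\|UU^\top-\Pi_*\|\le C_\kappa\eta_2.\tag{10}$$
Together with the accuracy of $\tilde M_2$, this gives $\|M_2^+-M_2^*\|_F\le K\eta_2$.

To count the outcomes, apply Result 4(iv) three times. The matrix $U_0$ lies in the Frobenius ball of radius $\sqrt k$. Given $V$, the matrix $\Pi V$ lies within $K\eta_2$ of the fixed matrix $\Pi_*V$. Given $Y$, and hence $U$, the matrix $\tilde M_2[U]$ lies within $\sqrt k\eta_2$ of the fixed matrix $M_2^*[U]$. So $(U,M_2^+)$ has at most $e^{Kd}$ possible values.

If $\bar\eta>1/K_0$, then $\mathrm{dist}_\pm(\theta_0,\theta_*)\le C\kappa\sqrt k\le K\bar\eta$. Otherwise apply Lemma 3, using (10) and Result 4(iii) in Case II. It places $(UW,v)$ within $C_\kappa\sqrt k\bar\eta$ of one of at most $2^kk!$ permuted and flipped copies of $\theta_*$. Rounding and normalization add at most $2\bar\eta$, and leave at most $e^{Kd}$ possible values. Let $\mathcal U$ and $\mathcal X$ be the sets of possible outcomes just counted. ∎

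#### A reduction for Lemmas 5 and 6

Take a $1/8$-net of the unit sphere in $\mathbb R^{m_\ell}$. The symmetrized products of $\ell$ net vectors form a set $\mathcal Q$ of at most $e^{12x_\ell}$ tensors of Frobenius norm at most one. Every symmetric $M$ satisfies $\|M\|\le2\max_{Q\in\mathcal Q}|\langle M,Q\rangle|$.

For a fixed pair $(\xi,U)$ and $Q\in\mathcal Q$, put
$$\phi_j=\langle G_{j\ell}[U],Q\rangle/\sqrt{S_\ell},\qquad X_j=\langle g_{j\ell},Q\rangle/\sqrt{S_\ell}.$$
By (2) and hypercontractivity, $\|\phi_j\|_p\le p^{\ell/2}\sqrt{\pi_j}$. By Lemma 2 and the choice of batches, it suffices to prove
$$\Big|\sum_{j\in B}(X_j-\mathbb E\zeta_j\phi_j)\Big|\le Cb\sqrt{x_\ell}\qquad\text{for all }Q\in\mathcal Q.\tag{11}$$
Here expectations are taken with the pair held fixed. The constant $C$ obtained below does not depend on $K_0,\dots,K_3$, and it determines $C_0$.

#### Proof of Lemma 5

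We first show that if $\|f_j(z_j)\|_p\le p^L$ for all $p\ge2$, then for $t\ge1$, with probability at least $1-3e^{-t}$,
$$\Big|\sum_{j\in B}\pi_j(f_j-\mathbb Ef_j)\Big|\le C\big(\sqrt{t/N}+t^L/N\big)+e^{-t}.\tag{12}$$

The variables $u_j=|f_j|^{1/L}$ are uniformly subexponential. Put $f_j^\circ=f_j\mathbf 1\{u_j\le C_1t\}$. For a large constant $C_1$, we have $\mathbb E|f_j-f_j^\circ|\le e^{-2t}/8$. By Markov's inequality, the centered remainder contributes at most $e^{-t}$, except with probability $e^{-t}$.

For integers $p\ge2$,
$$\mathbb E|f_j^\circ|^p\le(C_1t)^{(L-1)(p-2)}\,\mathbb Eu_j^{2L+p-2}\le Cp!\,(Ct^{L-1})^{p-2}.$$
The definition of $N$ gives $(R_{jj'})\preceq\mathrm{diag}(1/(N\pi_j))$. Results 2 and 3 therefore imply, for $|\lambda|\le ct^{1-L}$,
$$\mathbb E\exp\Big(\lambda N\sum_j\pi_j(f_j^\circ-\mathbb Ef_j^\circ)\Big)\le\prod_j\big(\mathbb Ee^{\lambda(f_j^\circ-\mathbb Ef_j^\circ)}\big)^{N\pi_j}\le e^{CN\lambda^2}.$$
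Chernoff's bound proves (12).

Now $X_j=\zeta_j\phi_j+\epsilon_j\phi_j$. By (6) and Hölder's inequality, (12) applies to $\zeta_j\phi_j/(K\pi_jb\sqrt x)$ and to $\phi_j^2/(C\pi_j)$. This $K$ depends on $K_1$ but not on $K_2$ or $K_3$. Take $t=Cx$ and a union bound over $\mathcal P\times\mathcal Q$. Except with probability $e^{-x}/2$, all choices satisfy $\sum_j\phi_j^2\le C$ and
$$\Big|\sum_j(\zeta_j\phi_j-\mathbb E\zeta_j\phi_j)\Big|\le Kb\sqrt x\big(\sqrt{x/N}+x^L/N+e^{-x}\big).$$
By (4) and the choice of $K_2,K_3$, the right side is at most $b\sqrt d$ if $L=1$, and at most $b$ if $L\ge3$. Both are at most $b\sqrt{x_\ell}$.

Condition on the features and on the noise and randomness outside $B$. For each fixed pair and $Q$, the sum $\sum_j\epsilon_j\phi_j$ is sub-Gaussian with norm at most $C\nu\le Cb$. In situation (a), take a union bound over $\mathcal P\times\mathcal Q$. In situation (b), the pair is now fixed, so only $\mathcal Q$ is needed. Either way, the noise term is at most $Cb\sqrt{x_\ell}$ except with probability $e^{-x_\ell}/2$. This proves (11). ∎

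#### Proof of Lemma 6

Fix a pair in $\mathcal P$. The $X_j$ are independent, and $\mathbb Er_j\phi_j=\mathbb E\zeta_j\phi_j$. By (6) and (4),
$$\|r_j\|_6\le C\nu+Kb\sqrt{x/N}\le Cb.$$

Suppose $\ell\le2$, and put $\tau_j=b/\sqrt{\pi_jx_\ell}$. Since $|r-[r]_\tau|\le r^2/\tau$, the total clipping bias is at most
$$\sum_j\|r_j\|_4^2\|\phi_j\|_2/\tau_j\le Cb\sqrt{x_\ell}.$$
For integers $p\ge2$,
$$\mathbb E|X_j|^p\le\tau_j^{p-2}\|r_j\|_4^2\|\phi_j\|_{2p}^p\le Cb^2\pi_j(2p)^p(b/\sqrt{x_\ell})^{p-2}.$$

Suppose $\ell\ge3$. Put $Y_j=r_jG_{j\ell}[U]/\sqrt{S_\ell}$ and $\tau=b/\sqrt{x_\ell}$. Then $|X_j|\le\tau$ and $\sum_j\mathbb EX_j^2\le Cb^2$. The tensor has at most $m^4$ entries, so $\mathbb E\|Y_j\|_F^3\le Cb^3m^6\pi_j^{3/2}$. By (4), the total bias is at most
$$\sum_j\mathbb E\|Y_j\|_F^3/\tau^2\le Cbm^6x_\ell/\sqrt N\le Cb\sqrt{x_\ell}.$$

In both cases Result 3 applies with $V=Cb^2$ and $\beta=Cb/\sqrt{x_\ell}$. Thus the inequality in (11) holds for each fixed pair and $Q$, except with probability $2e^{-15x_\ell}$. In situation (a), take a union bound over $\mathcal P\times\mathcal Q$. In situation (b), the pair is independent of $B$, so condition on it and take a union bound over $\mathcal Q$. ∎

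#### Proof of Theorem 2

The proof of Theorem 4 below shows that, except with probability $\delta/2$, the state $\xi_T$ lies in a deterministic set of at most $e^{x/2}$ states with error at most $K_1b_T\sqrt x$.

Apply Lemma 5 or 6 in situation (b) to the estimates from $B_2$. When these are accurate, Lemma 4 places the frame in a deterministic set of size at most $e^{x/2}$. Situation (b) then applies to $B_3$ as well. All final estimates are accurate and the decomposition succeeds, except with additional probability $4e^{-\iota}+\delta/4=\delta/2$.

First exclude Case II with $k=2$. By (5),
$$k\bar\eta^2\le Cb_T^2\mathcal E(\iota)\le C/K_3.$$
Lemma 4 therefore gives $\mathrm{dist}_\pm((W,v),\theta_*)^2\le C_\kappa b_T^2\mathcal E(\iota)$. This settles Cases I and III.

In Case II with $k\ge3$, permute the units and let $\varsigma_\alpha\in\{\pm1\}$ be the signs that align $w_\alpha$ with $w_\alpha^*$. Since $M_1^*=W_*v_*$ and $\|W^\dagger\|\le2\kappa$,
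$$|(W^\dagger\tilde M_1)_\alpha-\varsigma_\alpha v_\alpha^*|+|v_\alpha-v_\alpha^*|\le K\bar\eta<1/\kappa.$$
Hence $v_\alpha(W^\dagger\tilde M_1)_\alpha$ has sign $\varsigma_\alpha$, and the algorithm corrects every flip.

Finally, consider Case II with $k=2$. Here $\eta_1\le C\eta_2$ and $\eta_2^2\le C/K_3$, so (10) holds. Represent the unit vectors $U^\top w_\alpha^*/\|U^\top w_\alpha^*\|$ by complex numbers $\omega_\alpha$, and put $\mu_r=\sum_\alpha v_\alpha^*\omega_\alpha^r$. With $u=\tilde M_1[U]$ and $J=\tilde M_2[U]$, the numbers
$$\hat\mu_0=J_{11}+J_{22},\qquad\hat\mu_{\pm1}=u_1\pm\mathrm iu_2,\qquad\hat\mu_2=J_{11}-J_{22}+2\mathrm iJ_{12}$$
estimate the corresponding $\mu_r$ within $C_\kappa\eta_2$. The exact moments satisfy
$$\begin{pmatrix}\mu_0&\mu_1\\\mu_1&\mu_2\end{pmatrix}\begin{pmatrix}\mu_{-1}&\mu_0\\\mu_0&\mu_1\end{pmatrix}^{-1}=\Omega\,\mathrm{diag}(\omega_1,\omega_2)\,\Omega^{-1},\qquad\Omega=\begin{pmatrix}1&1\\\omega_1&\omega_2\end{pmatrix}.$$
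The inverted moment matrix is $\Omega\,\mathrm{diag}(v_\alpha^*/\omega_\alpha)\,\Omega^\top$. Since $|\omega_1-\omega_2|\ge1/(2\kappa)$, all inverses here have norm at most $C_\kappa$.

Prony's method takes the eigenvalues $\hat\omega_\alpha$ of the estimated matrix on the left, and solves $\hat\Omega\hat v=(\hat\mu_0,\hat\mu_1)^\top$. By Result 4(ii), both have error at most $C_\kappa\eta_2$. Normalize the $\hat\omega_\alpha$, lift them by $U$, and take the real part of $\hat v$. By (10), the resulting network has squared error at most $C_\kappa\eta_2^2\le C_\kappa b_T^2\mathcal E(\iota)$.

All tensors have order at most four, so the operation count is polynomial. ∎

#### Proof of Theorem 3

We may assume $\nu>0$. Consider teachers with $v=\mathbf 1$ and orthonormal columns. By (2), the Kullback–Leibler divergence between the data distributions of two such teachers is
$$\mathrm{KL}=\frac1{2\nu^2}\sum_{r\ge1}S_r\|M_r(\theta)-M_r(\theta')\|_F^2.$$
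This holds for both models, since labels are independent given the features. If $r\ge2$ or $k=1$, then
$$\|M_r(\theta)-M_r(\theta')\|_F^2=2\sum_\alpha(1-\langle w_\alpha,w'_\alpha\rangle^r)-2\sum_{\alpha\ne\beta}\langle w_\alpha,w'_\beta\rangle^r\le(r+2)\|W-W'\|_F^2.$$
Here we used $1-t^r\le r(1-t)$ and $\sum_{\alpha\ne\beta}\langle w_\alpha,w'_\beta-w_\beta\rangle^2\le\|W-W'\|_F^2$. If all terms of degree below $\ell\in\mathcal L$ vanish, where $\ell\ge2$ or $k=\ell=1$, then (5) gives
$$\mathrm{KL}\le CS_\ell\|W-W'\|_F^2/\nu^2.\tag{13}$$

Let $W_0$ consist of the first $k$ coordinate vectors, and set $W_X=e^XW_0$. We take $X$ skew-symmetric with zero lower-right $(d-k)\times(d-k)$ block, and use three linear spaces of such matrices.

- For $k=1$, use all of them. The dimension is $p=d-1$, and (13) holds with $\ell=1$.
- For $k\ge2$, impose $XW_0\mathbf 1=0$, which keeps $M_1$ fixed. The dimension is $p=(k-1)(d-k/2-1)\ge kd/12$. Inequality (13) holds with $\ell=2$ in Case II. It holds with $\ell=3$ in Case III, where $S_2=0$.
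- In Case II with $k\ge3$, also require $X$ to be supported on the upper-left $k\times k$ block. This keeps $M_2$ fixed too. The dimension is $p=(k-1)(k-2)/2\ge k^2/9$, and (13) holds with $\ell=4$.

On these spaces, $\|X\|_F/\sqrt2\le\|XW_0\|_F\le\|X\|_F$. For $\|X\|_F,\|X'\|_F\le1/10$, the exponential series gives
$$\|e^X-e^{X'}-(X-X')\|_F\le(e^{1/10}-1)\|X-X'\|_F.$$
So $\|W_X-W_{X'}\|_F$ lies between $\frac12\|X-X'\|_F$ and $2\|X-X'\|_F$. Both matrices are within $1/5$ of $W_0$, so permutations and flips cannot reduce their distance.

In any of the three spaces, put $\rho^2=\min\{1/100,\ c\nu^2p/S_\ell\}$. The ball of radius $\rho$ contains a $\rho/10$-separated set of at least $10^p$ points. The corresponding teachers are $\rho/20$-separated. For small $c$, their pairwise divergences are at most $p/10$. By Fano's inequality, every estimator has error at least $\rho/40$ for one of them, with probability at least
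$$1-\frac{p/10+\log2}{p\log10}\ge\frac12.$$
In Case II with $k\ge3$, take the larger of the two bounds. ∎

#### Proof of Theorem 4

During the first $T$ steps all $x_\ell$ equal $x$, so (5) gives $\bar\eta\le C\eta_L$. Choose $K_1$ so that $\mathrm{err}(\xi_0)\le K_1b_0\sqrt x$ and so that the conclusions of Lemma 4 imply $\mathrm{err}(\xi^+)\le K_1b\sqrt x$. Choose $K_2$ large enough that the sets in that lemma have size at most $e^{x/2}$, and that $x\ge d+\log(16T/\delta)$.

Let $\mathcal X_t$ be the set of possible successful outcomes in Lemma 4 for $b=b_t$, and let $\mathcal X_0=\{\xi_0\}$. These sets do not depend on earlier iterates, so their sizes do not grow with $t$.

Suppose $\xi_{t-1}\in\mathcal X_{t-1}$. Since $b_{t-1}\le2b_t$, every member of that set has error at most $2K_1b_t\sqrt x$. Apply Lemma 5 or 6 in situation (a), first to the degrees at most two. When those estimates are accurate, the frame lies in $\mathcal U$, and the same lemma applies to degree $L$ with $\mathcal P=\mathcal X_{t-1}\times\mathcal U$.

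Thus the probability that $\xi_{t-1}\in\mathcal X_{t-1}$ but $\xi_t\notin\mathcal X_t$ is at most $4e^{-x}+\delta/(4T)\le\delta/(2T)$. Summing over $t$ completes the proof. ∎
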